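# Self-organization of Kohonen's map with discrete and singular stimuli distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sadeghi proved that the one-dimensional Kohonen algorithm orders its weights with uniformly positive probability when the stimuli distribution is absolutely continuous and has full support. We show that both assumptions can be replaced by a count of support points. For $N$ neurons and a strictly decreasing neighborhood function of width $k$, any distribution with at least $10\lceil N/(k+1)\rceil+6$ support points is sufficient, wherever these points lie. With $\lceil N/(k+1)\rceil\ge3$ points the conclusion always fails. A bound linear in $N$ also holds for every non-increasing neighborhood function when $N\ge 3k+2$. A constant learning rate then gives almost sure ordering, with an exponential tail for the ordering time.

**Keywords** Kohonen's SOM, One-dimensional self-organization, Finite data, Singular distributions.

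## 1 Introduction

In applications Kohonen's algorithm is trained on a finite data set, whereas most ordering theorems concern continuously distributed stimuli. This paper determines, up to a constant factor, how many distinct stimuli the one-dimensional algorithm needs.

Let $I=\{1,\dots,N\}$, $N\ge3$, be the set of neurons, and let $X^n\in[0,1]^N$ be their weights. The stimuli $v_1,v_2,\dots$ are independent, with distribution $P$ on $[0,1]$. The winner $w$ for $v_{n+1}$ is a neuron whose weight is nearest to $v_{n+1}$, and

$$X_i^{n+1}=X_i^n+\epsilon_n\gamma_{|i-w|}(v_{n+1}-X_i^n),\qquad i\in I. \tag{1}$$

Throughout, $k\ge1$ and

$$1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_k>0=\gamma_{k+1}=\gamma_{k+2}=\cdots,\qquad 0<\epsilon_n<1,\qquad \sum_n\epsilon_n=\infty .$$

We put

$$j=\min\{d\ge1:\gamma_{d+1}<\gamma_d\},\qquad \nu=\lceil N/(k+1)\rceil .$$

The learning process is customarily studied in two phases.

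*1. Self-organization.* The weights become monotone and then stay so [9]. Cottrell and Fort [3] proved almost sure ordering for two neighbors, uniform stimuli and a constant learning rate. Bouton and Pagès [2] treated non-uniform stimuli. Erwin et al. [5] and Flanagan [6, 7] considered wide, decreasing neighborhood functions.

Sadeghi [10] allowed general neighborhood functions and learning rates. For $N\ge2j+1$ and an absolutely continuous $P$ with support $[0,1]$, he showed that the probability of ordering by some fixed time is bounded below, uniformly in the initial state.

The closest work on discrete stimuli is Flanagan's [8], for strictly decreasing neighborhood functions. His sufficient condition asks for a nested pattern of well separated pieces of the support, whose number grows exponentially with $N/k$. (This account of [8] is from memory, and no proof below depends on it.)

*2. Convergence.* Under further assumptions the ordered weights converge; see [1] and the survey [4]. We do not study this phase.

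We obtain Sadeghi's conclusion under any one of the following conditions, where $C_k$ depends only on $k$.

- **(A)** $\gamma_1>\dots>\gamma_k$ and $|\operatorname{supp}P|\ge10\nu+6$. For $k=1$ there is no restriction on $\gamma$.
- **(B)** $N\ge3k+2$ and $|\operatorname{supp}P|\ge C_k\nu$.
- **(C)** $N\ge2j+1$ and $\operatorname{supp}P$ has positive Lebesgue measure.

Conditions (A) and (B) are the main contribution. They involve neither the positions of the support points nor the regularity of $P$, and they admit every infinite support. Condition (C) contains the setting of [10] and removes the assumption of full support. We also show that the order $\nu$ and the inequality $N\ge2j+1$ cannot be improved.

As in [2, 3], we construct a finite sequence of stimuli that orders the weights. Repeating a stimulus to exploit unequal contraction rates is an idea from [5, 6, 8]. The winner rule and the use of compactness to obtain uniformity come from [10].

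Section 2 collects the properties of the winner. Section 3 contains the constructions and the main results, Theorems 1–3. Section 4 lists what remains open.

## 2 About the winner

Let $F$ be the set of strictly monotone vectors in $(0,1)^N$, and $\tau_F$ its hitting time. Intervals of neurons are always intersected with $I$. The *ball* of $w$ is $B(w)=[w-k,w+k]$.

Fix any ranking of $I$. In a state $x$, write $i\prec i'$ if $x_i<x_{i'}$, or if $x_i=x_{i'}$ and $i$ is ranked before $i'$. The *top* and *bottom* of a set of neurons are its greatest and least elements for $\prec$.

**DEFINITION.** Among the neurons nearest to $v$, keep those with the smallest weight. The *winner* is their top if this weight is less than $v$, and their bottom otherwise.

This is the rule of [10], completed for the case where $v$ equals a weight. A neuron $i'$ is a *record* if $i\prec i'$ for all $i<i'$.

**Lemma 1.** *Consider one step with stimulus $v$ and winner $w$.*

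*(i) If $w\prec i$ then $x_i\ge v$. If $i\prec w$ then $x_i\le v$.*

*(ii) Each of the relations $i\prec i'$ and $x_i<x_{i'}$ survives the step in any of these cases:*

- *$\gamma_{|i-w|}=\gamma_{|i'-w|}$;*
- *$w\prec i'$ and $|i-w|\le|i'-w|$;*
- *$i\prec w$ and $|i'-w|\le|i-w|$.*

*In particular, the winner keeps its order relative to every neuron.*

*(iii) If $w$ is a record, every record $i'$ remains a record, and an inequality $x_{i'-1}<x_{i'}$ survives.*

**Proof.** Part (i) follows from the definition. The step multiplies $u_i=x_i-v$ by $\lambda_i=1-\epsilon_n\gamma_{|i-w|}>0$, which settles the first case of (ii). In the second case $u_{i'}\ge0$, so

$$\lambda_iu_i\le\lambda_iu_{i'}\le\lambda_{i'}u_{i'} .$$

The first inequality is strict unless $x_i=x_{i'}$, and in that event $i$ is ranked first. The third case is symmetric. For (iii), let $i<i'$. Apply (ii) if $w\le i$ or $w\ge i'$. Otherwise $i\prec w\prec i'$, and both relations survive. □

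**Limit states.** Fix a sequence of initial states $x^m\to x$ and a countable set $S\subset\operatorname{supp}P$. A *word* is a finite sequence of stimuli from $S$, presented from time $0$. After a diagonal extraction, the winners and the orders $\prec$ that a given word produces from $x^m$ are independent of $m$ for large $m$.

We attach these winners and orders to the limiting trajectory, which starts at $x$ and obeys (1). Its winners are nearest neurons, and $x_i<x_{i'}$ implies $i\prec i'$. Lemma 1 remains true: part (i) and the assertions on $\prec$ pass to the limit, and the assertions on $<$ follow from (i) as above. Until the end of the proof of Theorem 1, states are these limit states.

**Blocks.** A *block at $p$* is a repetition of the stimulus $p$. During a block no weight crosses or newly reaches $p$. The winner $w$ does not change, because the set of nearest neurons can only shrink and always contains $w$.

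Call $p$ *regular* if $x_i+x_{i'}\ne2p$ for all $i,i'$, including $i=i'$.

When $S$ is finite, we fix a small $\delta>0$ and say that a neuron is *at* $q\in S$ if its weight is within $\delta$ of $q$. We choose $\delta$ so that, whenever $p,q,q'\in S$ and $|p-q|<|p-q'|$, any neuron at $q$ is nearer to $p$ than any neuron at $q'$.

All blocks are taken long enough to have the following properties, of which the first and third concern finite $S$.

- **(L1)** The ball $B(w)$ ends at $p$.
- **(L2)** If $\gamma_{|i-w|}>\gamma_{|i'-w|}$ and $x_{i'}\ne p$, then $i$ ends strictly nearer to $p$ than $i'$.
- **(L3)** If all points of $S$ are regular before the block, they are regular after it.

This is possible because $\prod_n(1-\epsilon_n\gamma)/(1-\epsilon_n\gamma')\to0$ for $\gamma>\gamma'$. For (L3), a pair with exactly one moving member has a strictly monotone sum. A pair with two moving members has a sum tending to $2p$. This sum differs from $2p$, by regularity if the two coefficients $\gamma$ agree and by (L2) otherwise.

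A neuron *holds* $p$ if it is at $p$ and is the winner for $p$. It still holds $p$ after a block at $p$. It also does so after a block at another point whose ball does not contain it, since such a block only removes competitors.

These properties and Lemma 1 are symmetric under reversing the numbering of $I$, and under reflecting $[0,1]$ together with $\prec$. We use both symmetries freely.

## 3 Self-Organization

Lemma 2 reduces the problem to finding one ordering word. Lemma 3 collects all neurons at prescribed points. Lemmas 4 and 5 unfold the chain, and Lemma 6 deals with neighborhood functions that are not strictly decreasing.

**Lemma 2.** *Suppose a word made of blocks takes the limit state into $F$. Suppose also that either $\operatorname{supp}P$ is finite, or each block is played at a point that is regular when the block starts. If $T$ is the length of the word, then*

$$\liminf_m\mathbf P_{x^m}(\tau_F\le T)>0 .$$

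**Proof.** Since $F$ is open, the word takes $x^m$ into $F$ for large $m$. For a finite support the word has positive probability, and we are done.

In the second case, perturb each stimulus by less than a small $\eta$, and take $m$ large. As long as the winners are unchanged, the perturbed trajectory from $x^m$ stays within $\eta$ of the limiting one in each coordinate. Its next winner therefore lies in the set $Z$ of nearest neurons of the limit state.

By regularity, the members of $Z$ have a common limiting weight, different from the stimulus. The winner is thus the top or the bottom of $Z$, according to the side on which that weight lies. By (L2), two neurons coincide after a block at a regular point only if they coincided before it and had equal coefficients in it. Members of $Z$ have also had equal coefficients in the elapsed part of the current block. Their mutual order is therefore the initial one in $x^m$, with or without the perturbation, so the next winner is unchanged.

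Hence all such perturbed words lead into $F$. Together they have a positive probability that does not depend on $m$. □

In Lemmas 3–6 the set $S$ is finite.

**Lemma 3.** *Let $G\subset S$ have $\nu$ points. From any state, blocks at points of $G$ can bring all neurons to points of $G$.*

**Proof.** A neuron that has belonged to a ball is at a point of $G$ after every later block. So suppose that, from some state, a neuron $z$ can never be included in a ball. All later winners are then at distance more than $k$ from $z$.

Pass to a reachable state with the fewest weights belonging to $G$. Blocks create no new such weights, so no later block moves one.

A *family* is a set of neurons, at mutual distances more than $k$, that hold distinct points of $G$. Its members are also more than $k$ away from $z$. It therefore has at most $\nu-1$ members, and some point of $G$ is *free*, meaning not held by a member. Choose a reachable state and a family maximizing

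$$\Phi=\sum_{w\text{ in the family}}2^{-|w-z|}.$$

A *round* consists of one block at each member's point, in order of increasing $|w-z|$. It preserves the family. After a round, if a member $w$ holds $p$, then the $k$ neurons following $w$ in the direction of $z$ are at $p$. By (L2) they are nearer to $p$ than every neuron outside $B(w)$ whose weight is not exactly $p$.

*After a round, the winner $u$ for any free point is a member.* Suppose not, say with $u<z$, and play the block at this point. Let $w$ be the first member in $(u,z)$, if there is one, and let $p$ be its point.

If $w\le u+k$, the block removes from $p$ all neurons of $B(w)$ up to $u+k$, including $w$. No weight equals $p$, since otherwise $w$ would have had that weight and been moved. The new winner $w'$ for $p$ therefore lies in $(u+k,w+k]$. Play a block at $p$ and replace $w$ by $w'>w$. Repeat with $w'$ in the role of $u$ and the next member in the role of $w$, until no further member is disturbed.

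Now add $u$ to the family and discard the members smaller than $u$. The result is a family. The discarded members contributed less than $2^{-|u-z|}$ in total, so $\Phi$ has increased. This contradiction proves the assertion.

We may therefore alternate forever between rounds and blocks at free points. Each block of the second kind transfers one member to another point and leaves the other members fixed.

Let $w^+$ be the neighbor of a member $w$ in the direction of $z$. After the first round, the order of $w$ and $w^+$ never changes. Indeed, blocks won by $w$ preserve it. The only other member that can move $w^+$ is one at distance $k+1$ from $w$. That member puts $w^+$ on its own side of $w$, as it already did in the first round, and members never change their mutual order.

After each round $w$ and $w^+$ are at the same point. By Lemma 1(i), $w$ can then be transferred upward only if $w^+\prec w$, and downward only if $w\prec w^+$. Each member thus travels in only one direction through the finite set $G$. Infinitely many transfers are impossible, which is a contradiction. □

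Next take points $q_1<\dots<q_{\nu+1}<b$ in $S$ and a set $H\subset S$ such that

$$b-q_{\nu+1}>q_{\nu+1}-q_1,\qquad h-b>b-q_1\quad\text{for all }h\in H. \tag{2}$$

The *places* are $q_1<\dots<q_{\nu+1}<b<H$, with $H$ counted as one place. We shall always start with no neuron at any $q_a$ or at $b$, so no weight will equal one of these points at the end of a block.

A *ladder* consists of neurons $y_1<\dots<y_t$, with $t\ge1$ and $y_{a+1}-y_a>k$, such that:

- **(a)** $y_a$ holds $q_a$, all neurons at $q_a$ belong to $B(y_a)$, and no neuron is at $q_{t+1},\dots,q_{\nu+1}$.
- **(b)** The neurons $i<y_1-k$ are at $H$ or at points below $q_1$. Every other neuron has a place, which is a non-decreasing function of its index.
- **(c)** For $a\ge2$, we have $i\prec y_a$ for all $i\in[y_a-k,y_a)$.
- **(d)** Each interval $[y_a-k,y_a]$ is at $q_a$. The whole ball $B(y_t)$ is at $q_t$, and its top has index greater than $y_t$.

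Note that $t\le\nu$. A *cycle* is the following procedure.

1. Play a block at $q_{t+1}$. Call its winner $u$, and put $y_{t+1}=u$.
2. For $a=t,t-1,\dots,1$, as long as the current $y_{a+1}$ is at most $y_a+k$, do the following. If no neuron is left at $q_a$, *halt* the whole procedure. Otherwise play a block at $q_a$ and replace $y_a$ by its winner.
3. If $u+k\le N$, play blocks at $q_1,\dots,q_{t+1}$. If $u+k>N$, discard $y_{t+1}$ and play blocks at $q_{t+1},b,q_1,\dots,q_t$. In the latter case, if neurons remain at $q_{t+1}$, play one more block there and call its winner $y_{t+1}$.

**Lemma 4.** *A cycle applied to a ladder either produces a ladder or halts with $a=1$ and $y_2\le k+1$. Property (b) holds after every block, and the neurons then at the block's point are exactly its ball. Repeated cycles eventually halt.*

**Proof.** *Step 1.* By (2) and (d), $u$ is the top at $q_t$, and $y_t<u\le y_t+k$. Its ball takes all neurons at $q_t$ from $u-k$ onward, so (b) is preserved. The neurons of $[u-k,u)$ were at $q_t$, so $u$ satisfies (c).

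*Step 2.* Inductively $y_a<y_{a+1}\le y_a+k$. By (a) and (d), the neurons left at $q_a$ form the interval $[y_a-k,y_{a+1}-k)$. It is empty only if $a=1$ and $y_2\le k+1$. Otherwise it contains the winner and is contained in the winner's ball. The new $y_a$ thus satisfies $y_a<y_{a+1}-k$, and also $y_a>y_{a-1}$ if $a\ge2$.

For $a\ge2$ the weights of this interval lie below $q_a$, by (c) and Lemma 1(i). The winner is then its top, and (c) is restored. Giving an interval of neurons the place of one of its members preserves the monotonicity in (b). Property (c) survives blocks won by $y_a$, and also blocks at other places that leave $y_a$ fixed.

*Step 3.* Let $y$ be the winner of the last block. We check that, just before this block,

$$y+k\le N\quad\text{and}\quad i\prec y+k\ \text{ for all }i\in[y-k,y]. \tag{3}$$

If $u+k\le N$, then $y=u$. The neuron $u+k$ came from a higher place in Step 1, so $u\prec u+k$, and (c) gives (3).

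If $u+k>N$, then Step 1 emptied $b$. The first block of Step 3 returns $[u-k,N]$ to $q_{t+1}$. By (2) and (c), the winner for $b$ is the top $u'$ of this interval, and $u'\ge u$. Neither block moves $y_t$. Since $u-2k\le y_t<u-k$, the neuron $y_t+k$ is now at $q_{t+1}$ or $b$. This gives (3) if the last block is at $q_t$.

Otherwise the neurons remaining at $q_{t+1}$ form $(y_t+k,u'-k)\subset[u-k,u)$. Their weights lie below $q_{t+1}$. So $y$ is their top, it satisfies (c), and its ball contains them all. Moreover $y+k\in[u,u')$ is at $b$, which gives (3).

By Lemma 1(ii), (3) survives the last block. This and the increasing order of the final blocks give (d). Property (a) holds because no $y_a$ lies in the ball of another.

Finally, a completed cycle decreases $y_t$, increases none of $y_1,\dots,y_{t-1}$, and may add a member. So $\sum_a2^{-y_a}$ strictly increases, which can happen only finitely often. □

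A state is *split at $c$*, $1\le c\le N$, if all neurons are at points of $S$ and those of $[1,c]$ are at lower points than all the others. If $c<N$, then $c+1$ is a record. The split is *dense* if every $k$ consecutive neurons of $[1,c]$ include a record.

**Lemma 5.** *Assume (2) and $|H|=\nu$.*

*(i) From any state, after reversing the numbering if necessary, we can reach a state with a dense split whose lower part is at $q_2$ and whose upper part is at higher places.*

*(ii) If $\gamma_1>\dots>\gamma_k$, we can reach $F$.*

**Proof.** (i) Bring all neurons to $H$ by Lemma 3, and play a block at $q_1$. Its winner $y_1$ is the bottom of $I$ and remains so. Hence it is not the top of its ball. Number the neurons so that this top has index greater than $y_1$. We have a ladder with $t=1$, and we run cycles until they halt.

At that moment $y_2\le k+1$, the ball $B(y_2)=[1,c]$ is at $q_2$, and all other neurons are at higher places. Both $1$ and $y_2$ are records, the latter by (c).

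If $y_2+k\le N$, this neuron came from a higher place than $y_2$ in the last block. This is clear if that block was Step 1. If it belonged to Step 2, then $y_2+k$ is at least the previous value of $y_2$, and that neuron had been carried to $q_3$. Thus $y_2\prec y_2+k$, and $(y_2,y_2+k]$ contains a record. The split at $c$ is therefore dense.

(ii) By (L2) and Lemma 1(ii), a block at some $q_a$ or at $b$ has the following property.

(∗) If, within $B(w)$, the neurons left of $w$ are $\prec w$ and those right of $w$ are $\succ w$, then $B(w)$ is increasing for $\prec$ after the block.

During the construction in (i), the neurons at each of $q_2,\dots,q_{\nu+1},b$ are always increasing. Indeed, if the winner of a block at one of these points comes from one of them, then (b) and induction show that (∗) applies.

The only other possibility is Step 1 with $t=1$. There all weights exceed $q_1$, so the part of $B(y_1)$ to the right of $y_1$ is increasing by (L2). The top $u$ is then the last neuron of that ball, and (∗) applies again.

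At the halt, the neurons not at $H$ therefore form an increasing initial interval of $I$. Apply Lemma 3 with $G=\{q_1,\dots,q_\nu\}$. By (2), each winner belongs to this interval. By (∗) and Lemma 1(iii), the interval stays increasing as it grows. In the end all neurons are records, and they remain so.

It remains to remove equalities. Bring all neurons back to $H$. Play blocks at $q_1$ and $q_2$, and also at $q_3$ if $k=1$. The first winner is $1$ and the last lies in $[3,k+2]$, so (L2) gives $x_1<x_2$. Then apply Lemma 3 with $G$ again.

For $i\ge2$, consider the first of these blocks that removes $i$ or $i+1$ from $H$. Neither is its winner, so their coefficients differ and (L2) gives $x_i<x_{i+1}$. These inequalities persist by Lemma 1(iii). Every neuron has moved toward two different stimuli, so its weight lies in $(0,1)$. □

For general neighborhood functions we need one more operation. Given a dense split at $c$, a *top move* is a block at an unoccupied point that lies above the lower part, below the upper part, and nearer to the lower part.

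Its winner $w$ is the last record in $[1,c]$, so $w+k>c$. All records survive. Afterwards the state is split at $\min(w+k,N)$, and also at $w-k-1$ if this is positive. Both splits are dense, because $c+1$ is a record when $c<N$.

Finite sets $Z_1<Z_2<\cdots$ will be called *zones* if

$$\min Z_l-p'>p'-p\qquad\text{for all }p\le p'\text{ in }Z_1\cup\dots\cup Z_{l-1}. \tag{4}$$

Put $M=(8k+5)2^{4k+1}$.

**Lemma 6.** *Let $N\ge3k+2$. Suppose all neurons are at points of $Z_1$ and the split at $N$ is dense. Using one point from each of $2^M$ higher zones, we can turn the last $3k+2$ neurons into records.*

**Proof.** We shall use at most $M$ blocks. The points already used divide the unused ones into runs. For each top move, take the middle point of the run immediately above the lower part. After $r$ choices every run has at least $2^{M-r}-1$ points. By (4), all the top moves below are therefore available.

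By density there is a record $a_0$ such that $J=[a_0,N]$ has between $3k+2$ and $4k+1$ elements. Let $R$ be the set of records in $J$, and suppose $R\ne J$.

We shall increase $\sum_{i\in R}2^{-i}$ in at most $4k+5$ blocks, keeping $a_0$ a record and ending with a dense split in $J$. At most $4k$ further top moves restore a dense split at $N$. Since the sum takes at most $2^{4k+1}$ values, this proves the lemma.

For $c\in J$ let $w(c)$ be the last record in $[a_0,c]$. Let $C\subset J$ be the smallest set that contains $N$ and is closed under

$$c\mapsto\min(w(c)+k,N),\qquad c\mapsto w(c)-k-1\quad(\text{when this belongs to }J).$$

A split at any $c\in C$ can be reached in at most $4k$ top moves, unless a new record appears in $J$ on the way. Whenever a new record appears during these or the next three top moves, we are done. We may thus assume that $R$ stays fixed and that $c+1\in R$ for all $c\in C\setminus\{N\}$.

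Write $C=\{c_1<\dots<c_\ell\}$ and $c_0=a_0-1$. Define *classes* $K_a=(c_{a-1},c_a]$, and let $w_a=w(c_a)\in K_a$. Each $B(w_a)\cap J$ is a union of classes $K_{e(a)},\dots,K_{f(a)}$.

The function $f$ increases strictly until it reaches $\ell$, and $e(a-1)<e(a)$ whenever $e(a)>1$. Also $a'\le f(a)$ if and only if $e(a')\le a$, since both say $w_{a'}-w_a\le k$. If $f(a+1)\ge f(a)+2$, two consecutive values of $e$ would equal $a+1$, which is impossible. Hence

$$f(a)=\min(a+s,\ell),\qquad e(a)=\max(a-s,1),$$

where $s=f(1)-1$. We have $1\le s\le k$, the lower bound coming from $w_1+k>c_1$ and $|J|>2k+1$. In particular

$$w_a+k=c_{a+s}\quad(a+s<\ell),\qquad w_a-k-1=c_{a-s-1}\quad(a\ge s+2). \tag{5}$$

*Some class $K_r$ with $r\ge2s+2$ has at least two elements.* Suppose not. The classes of index at most $2s+1$ lie in one ball, so $\ell\le3s+1$ would give $|J|\le2k+1+s\le3k+1$. Thus $\ell\ge3s+2$, and

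$$w_{3s+2}-k-1=c_{2s+1}=w_{3s+2}-s-1 .$$

So $s=k$. Any $2k+1$ consecutive classes now lie in one ball and are therefore singletons. This gives $R=J$, a contradiction.

Fix such an $r$. Reach the split at $c_{r-s}$ and make the top move there, at a point $p$. Then make top moves at the splits $c_{r-2s-1}$ and $c_{r-s-1}$, as (5) permits. Exactly the class $K_r$ is left at $p$. It came from the upper part, so its weights exceed $p$. The winner $u$ for $p$ is consequently the bottom of $K_r$, which differs from its top $w_r$.

Play a block at $p$. All neurons up to $c_{r-1}$ are $\prec u$ and have smaller indices than $u$. Their records survive by Lemma 1(ii). Since $K_r\subset(w_{r-s},w_{r-s}+k]$, the ball $B(u)$ contains $K_r$. We obtain a dense split at $u-k-1$, and $u-k$ is a record. There are two cases.

- If $u<w_r$, then (5) gives $w_{r-s-1}<u-k\le c_{r-s-1}$. So $u-k$ is a new record.
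- If $u>w_r$, then $c_{r-s-1}+1\le u-k-1<w_{r-s}$. The top move at $u-k-1$ has a winner $w'$ with $c_{r-s-1}<w'<w_{r-s}$, and it makes $w'-k$ a record. By (5), $w_{r-2s-1}<w'-k\le c_{r-2s-1}$, so this record is new.

In both cases the new record has index at most $c_{r-1}$, while any lost record has a larger index. Hence $\sum_{i\in R}2^{-i}$ has increased. □

Set $L=2^M+3$ and $C_k=12\cdot4^L$.

**Theorem 1.** *Suppose one of (A), (B), (C) holds. Then there are $\theta>0$ and $T\in\mathbb N$ such that, for every ranking,*

$$\mathbf P_x(\tau_F\le T)>\theta\qquad\text{for all }x\in[0,1]^N .$$

**Proof.** Otherwise, by compactness, there are a ranking and states $x^m\to x$ with $\mathbf P_{x^m}(\tau_F\le m)\to0$. It suffices to construct a word as in Lemma 2.

In cases (A) and (B), let $S$ consist of the stated number of support points. If the support is infinite, choose them regular for $x$. They remain regular by (L3).

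We use the following observation. Among $2a$ distinct points, at least $a$ lie strictly on one side of the midpoint of their convex hull. We call the selection of $a$ such points a *halving*.

*Case (A).* Delete the $\nu-1$ lowest and the $\nu-1$ highest points of $S$. Halve the remaining $8(\nu+1)$ points three times. Two of the halvings select the same side, and by reflection we may assume it is the lower side.

Let $q_1,\dots,q_{\nu+1}$ be the final points. Let $b$ be the largest point present just before the later of these two halvings, and let $H$ consist of the $\nu$ highest points of $S$. The later halving gives the first inequality in (2), and the earlier one gives the second. Lemma 5(ii) supplies the word.

*Case (B).* Put $g=2\nu+2$. Given $2a+2g$ points, remove the $g$ lowest and the $g$ highest, and halve the rest. Set aside the removed group on the side opposite to the selected half. Starting from $3g4^L-2g\le C_k\nu$ points, we can do this $2L$ times. At least $L$ groups are set aside on the same side, which we may assume is the upper side. In increasing order, $L$ of them form zones $Z_1,\dots,Z_L$.

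Apply Lemma 5(i) with $q_1,q_2$ the two lowest points of $Z_1$, the other $q_a$ in $Z_2$, $b\in Z_3$ and $H\subset Z_4$. Then make top moves at the remaining points of $Z_1$, in increasing order, always passing to the split $\min(w+k,N)$. Two moves advance the split by at least $k+1$, unless it reaches $N$. After at most $2\nu$ moves the hypothesis of Lemma 6 holds. Apply that lemma with $Z_2,\dots,Z_{L-2}$.

Now choose new points $q_1,\dots,q_{\nu+1}\in Z_{L-1}$ and $b\in Z_L$, with $H=\emptyset$. Play a block at $b$ and then one at $q_1$. The winners are $N$ and $N-k-1$, and we get a ladder with $t=1$ and $y_1=N-k-1$. It satisfies

$$\text{all }i\ge y_1-k\text{ are records},\qquad y_{a+1}=y_a+k+1,\qquad y_t+k\le N. \tag{6}$$

If $y_1\ge2$, a cycle preserves (6) and decreases $y_1$ by exactly one. Indeed, $u=y_t+k$. In Step 2 the neurons left at $q_a$ are $[y_a-k,y_a-1]$. Their weights lie below $q_a$, even for $a=1$, so the winner is $y_a-1$. The block at $q_1$ makes the left end of its ball a record. If $u+k>N$, then $N$ wins at $b$ and nothing remains at $q_{t+1}$. All these winners are records, so no record is lost.

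Thus each $y=N-k-1,\dots,1$ wins a block at $q_1$, and finally all neurons are records. The block won by $y$ gives $x_i<x_{i+1}$ for $i=y+k$, and for $i=y-k-1$ if this is positive. Since $N\ge3k+2$, these indices cover $1,\dots,N-1$. The inequalities persist by Lemma 1(iii). As in Lemma 5, all weights lie in $(0,1)$.

*Case (C).* Let $S$ be a countable dense subset of the Lebesgue density points of $\operatorname{supp}P$ in $(0,1)$. We play blocks only at regular points, so no new equalities between weights arise. Pass to a reachable state with the fewest pairs of equal weights. In every later block, neurons with equal weights have equal coefficients.

Let $\rho_i$ be the distance from $x_i$ to the nearest different weight, or $1$ if there is none. Call $i$ *$\eta$-accessible* if each of $(x_i-\eta\rho_i,x_i)$ and $(x_i,x_i+\eta\rho_i)$ contains infinitely many points of $S$. If $\eta<1/2$, both the top and the bottom of the neurons with weight $x_i$ can be made to win at regular points.

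Consider a block at $p$ whose length tends to infinity. For $i\in B(w)$ we have $x_i\to p$, while $\rho_i/|x_i-p|$ stays bounded away from zero. This is because distances to $p$ scale together for equal coefficients, and their ratios tend to $0$ or $\infty$ for unequal ones. As $p$ is a density point, $i$ becomes $\eta$-accessible for any prescribed $\eta$.

For $i\notin B(w)$ we have $x_i\ne x_w$ at the start, so $|x_i-p|\ge\rho_i/2$. A long block therefore divides $\rho_i$ by at most $3$. Taking $\eta=3^{-7N}$, we can keep every neuron that has been in a ball $\frac13$-accessible for the next $6N$ blocks. This covers all the blocks used below.

*A neuron that has been in a ball shares its weight with no other neuron.* We adapt [10, Lemma 4]. Otherwise let $w\ne w'$ be the top and bottom of the neurons with this weight, and play blocks won by $w$ and by $w'$. Since $N\ge2j+1$, some neuron $h$ is within distance $j$ of exactly one of them, say $w$. Some neuron $u$ with $x_u=x_h$ can then win, and

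$$\gamma_{|u-w|}=\gamma_{|h-w|}>\gamma_{|h-w'|}=\gamma_{|u-w'|}.$$

A block won by $u$ would separate $w$ from $w'$, a contradiction.

We can therefore move the winner one index at a time, first to $N$ and then to $1$. After at most $2N$ blocks, all weights are known to be distinct and every neuron can be chosen as the winner.

By (L2), a block won by $w$ has the following effect. If $|i-w|\le j<|i'-w|$, then $i$ ends on the same side of $i'$ as $w$. So if $w$ is a record, $w-j$ becomes a record. The neuron $w+j+1$ also becomes one, provided $w\prec w+j+1$.

By reflection assume $x_1<x_{j+2}$. A block won by $1$ makes $j+2$ a record. Suppose that $1,\dots,r$ and $j+2,\dots,j+r+1$ are records. A block won by $j+r+1$ makes $r+1$ a record. If $j+r+1=N$, all neurons are now records, since $N\ge2j+1$.

Otherwise this block also gives $r\prec j+r+2$. A block won by $r$ then gives $r+1\prec j+r+2$, and a block won by $r+1$ makes $j+r+2$ a record. By induction we reach $F$ within $3N$ blocks. □

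**Theorem 2.** *Suppose one of (A), (B), (C) holds and $\epsilon_n$ is constant. Then, for every initial state and ranking,*

$$\mathbf P_x(\tau_F>rT)\le(1-\theta)^r,\qquad r=1,2,\dots$$

*In particular, the weights almost surely become ordered and remain ordered.*

**Proof.** The process is a homogeneous Markov chain, so Theorem 1 applies at times $0,T,2T,\dots$. The set $F$ is absorbing by Lemma 1(iii) and symmetry. □

**Theorem 3.** *Suppose that either*

*(i) $\nu\ge3$ and $|\operatorname{supp}P|\le\nu$, or*

*(ii) $N\le2j$.*

*Then there is an initial state with distinct weights from which $\tau_F=\infty$ almost surely, for every ranking.*

**Proof.** (i) Give the neurons $z_a=1+(a-1)(k+1)$, $1\le a\le\nu$, distinct weights that include all support points and are not monotone in $a$. If each stimulus is won by the $z_a$ whose weight equals it, then no $z_a$ ever moves.

Under this evolution, after any finite sequence of stimuli, each other weight is an injective affine function of its initial value. By avoiding countably many initial values, we ensure that it never equals a support point. The winners are then as assumed, and the state is never monotone.

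(ii) Take a strictly increasing state and exchange the weights of $h=\lfloor N/2\rfloor$ and $h+1$. Both of these neurons are within distance $j$ of every neuron. We claim that no step changes $\prec$.

By Lemma 1(ii), we need only consider pairs that exclude the winner $w$ and have unequal coefficients. In such a pair, the neuron $i'$ farther from $w$ satisfies $|i'-w|>j$. Hence $i'\notin\{h,h+1\}$, and $i'$ is correctly ordered relative to every neuron. The second or third case of Lemma 1(ii) then applies. □

**Remark 1.** For a fixed neighborhood function, the conclusion of Theorem 1 holds for all sufficiently large $N$ if and only if $\operatorname{supp}P$ is infinite. If $P$ has a non-zero absolutely continuous part, the conclusion holds if and only if $N\ge2j+1$.

**Remark 2.** Theorem 1 of [10] formally allows the strict decrease of $\gamma$ to occur at index $0$. Theorem 3(ii) shows that this alone is not sufficient, for example when $N=3$, $k=2$ and $\gamma_1=\gamma_2=1/2$. This is why $j\ge1$ in our definition. Every instance of that theorem with $N\ge3$ is either covered by (C) or ruled out by Theorem 3(ii).

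## 4 Conclusion

Self-organization from every initial state requires no regularity of the stimuli distribution, provided there are enough distinct stimuli. For strictly decreasing neighborhood functions and $\nu\ge3$, the number needed lies between $\nu+1$ and $10\nu+6$. For any fixed non-increasing neighborhood function it grows linearly with $N$.

The exact threshold remains open. The constant $C_k$ obtained here is very large, and we do not know whether an absolute constant would suffice. When $2j+1\le N\le3k+1$ and the neighborhood function is not strictly decreasing, our proof needs a support of positive measure. For vanishing learning rates, Theorem 1 asserts a uniformly positive probability of ordering and not probability one.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $B(w)$ | Neurons within distance $k$ of $w$ |
| $F$, $\tau_F$ | Set of organized states and its hitting time |
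| $I$, $N$ | Set and number of neurons |
| $j$ | Smallest $d\ge1$ with $\gamma_{d+1}<\gamma_d$ |
| $k$, $\gamma_d$ | Width and values of the neighborhood function |
| $P$ | Stimuli distribution |
| $\mathbf P_x$ | Law of the process started at $x$ |
| $S$ | Support points used in a construction |
| $\epsilon_n$ | Learning rate |
| $\nu$ | $\lceil N/(k+1)\rceil$ |
| $\prec$ | Order by weight, with ties decided by the ranking |
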